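# The Price of the Entropic Index: Tight Bounds for Tuning Tsallis Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much the entropic index of Tsallis reinforcement learning can matter, and how expensive it is to find a good one. We study an agent that follows the optimal policy of a Tsallis Markov decision process (MDP), with horizon $H$ and $A$ actions, until it first earns a sparse reward.

We first show that every index is irreplaceable. For each $q_0>0$, there is a task that $q_0$ solves in a few episodes, while every index at distance $\delta$ or more needs $e^{\Omega(\delta H)}$ episodes, whatever the entropy coefficient. This exponent is tight for indices up to one. For $q_0>1$, an error of order $H^{-q_0}A^{1-q_0}$ can make the reward unreachable, and errors of smaller order never can.

We then find the cost of learning the index. Suppose that some index in $[q_{\min},q_{\max}]\subset(1,\infty)$ succeeds with probability $p$ per episode, and let $n=H/p$. In the worst case, the best fixed schedule of indices needs $\Theta(I/p)$ episodes, where $I=n^{q_{\max}}A^{q_{\max}-1}/\log(An)$. A schedule computed from the MDP needs $\Theta(\sqrt I/p)$ episodes, and no algorithm does better.

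## 1 Introduction

Many reinforcement learning (RL) algorithms add the entropy of the policy to the reward and rely on this bonus for exploration [2]. The bonus matters most when rewards are sparse. Before the first success it may be the only signal that the agent optimizes, so its form decides where the agent goes.

Lee et al. [1] replaced the Shannon-Gibbs (SG) entropy with the Tsallis entropy. Its *entropic index* $q>0$ gives the SG entropy at $q=1$ and sparse policies for $q>1$. They derived Bellman equations and dynamic programming methods for every index. In their experiments the best index changed from task to task, and they left open the problem of learning it. Their analysis does not explain this observation, since their performance error bound always favors a larger index. Nor does it rule out that tuning the entropy coefficient would do the same job.

Existing methods choose the index heuristically, by running an ensemble of indices [3] or by raising the index during training [4]. The theory of regularized MDPs bounds the bias or the convergence rate of one regularizer at a time [5, 6]. Labbi et al. [7] showed that a Tsallis divergence can give polynomial convergence guarantees for policy gradients where the SG entropy gives exponential ones. It is also known that undirected exploration can be exponentially slow [8] and that the SG bonus can mislead a policy [9]. To our knowledge, no earlier result shows that a prescribed index can beat all others, or bounds the cost of searching for it.

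In this paper, we answer both questions for an agent that solves its Tsallis MDP exactly. We construct tasks that only a narrow window of indices can solve, and we show that the window cannot be narrower. We then determine the worst-case cost of searching for the index, up to a constant factor when all candidate indices exceed one or the number of actions is bounded. Fixed grids, ensembles and annealing rules can all be quadratically worse than a schedule adapted to the MDP.

The dependence on the index has one source. When $q>1$, an agent that may postpone a decision spreads it over many steps. Each option then has a small probability per step, and a sparse policy is very sensitive among rare actions. A value difference of order $(AH)^{1-q}$ can therefore settle the decision. We also prove that no smaller difference can.

The closest earlier work concerns simulated annealing. Štefankovič et al. [10] used the convexity of the log-partition function to show that adaptive cooling schedules can be about quadratically shorter than fixed ones. Giesen et al. [11] obtained a similar square root for regularization paths. Our adaptive schedule borrows this idea. We also use quadratic scoring rules [12] and a standard Hellinger argument for likelihood ratios [13].

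## 2 Background

In this section, we define Tsallis MDPs and the exploration problem.

### 2.1 Markov Decision Processes

We consider a finite MDP $\mathcal M$ with an initial distribution, a transition probability, a known reward $\mathbf r$, and a terminal state of value zero. Each other state has between one and $A$ actions, where $A\ge3$. Every policy is assumed to terminate with probability one from every state.

The MDP has *horizon* $H$ if the expected length of an episode is at most $H$ under every policy. A discounted MDP is the special case that terminates with probability $1-\gamma$ after each step, and its horizon is $1/(1-\gamma)$.

### 2.2 Tsallis Entropy and Tsallis MDPs

The Tsallis entropy of a distribution $x$ over actions is

$$S_q(x)=\frac{1-\sum_a x_a^q}{q-1}=\sum_{a:\,x_a>0}x_a\int_{x_a}^1 y^{q-2}\,dy, \tag{1}$$

where the second form also covers $q=1$. A Tsallis MDP with coefficient $\alpha>0$ maximizes

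$$J_q(\pi)=\mathbb E^\pi\sum_t\big[\mathbf r(s_t,a_t)+\alpha S_q(\pi(\cdot|s_t))\big].$$

We set $\alpha=1$ by rescaling $\mathbf r$. The Tsallis-Bellman optimality equations of [1] are

$$Q_q(s,a)=\mathbf r(s,a)+\mathbb E[V_q(s')\,|\,s,a],\qquad V_q(s)=\max_x\Big[\sum_a x_aQ_q(s,a)+S_q(x)\Big]. \tag{2}$$

The corresponding operator is a contraction in the maximum norm weighted by the largest expected remaining time, as for ordinary terminating MDPs [14]. Hence (2) has a unique solution, which is continuous in $q$. By strict concavity, the maximizer $\pi_q(\cdot|s)$ is unique and also continuous in $q$. We write $\mathbb P^\pi$ for the law of an episode under $\pi$, and $\mathbb P_q$ for its law under $\pi_q$.

### 2.3 Sparse-Reward Tasks

A *task* is a pair $(\mathcal M,G)$, where $G$ is a set of episodes that earn a sparse reward not included in $\mathbf r$. The agent does not know $G$. Until its first success, an agent with index $q$ runs $\pi_q$, the policy computed by Tsallis policy or value iteration. It therefore needs $1/\mathbb P_q(G)$ episodes on average.

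Our upper bounds allow any $\mathbf r$. All our hard tasks have $\mathbf r=0$. In that case $\pi_q$ does not depend on $\alpha$, so the lower bounds hold under every schedule of the entropy coefficient. In these tasks, membership in $G$ is decided by a few counters. Adding the counters to the state turns $G$ into a set of ordinary goal states without changing $\pi_q$.

Throughout, we fix a range $\mathcal Q=[q_{\min},q_{\max}]$ with $0<q_{\min}<q_{\max}$. The positive constants $c$ and $C$, and those hidden in $\asymp$, depend only on $\mathcal Q$ and may change between occurrences. We define

$$\hat q=\max(1,q),\qquad \rho(q)=\frac{1}{H\,(AH)^{\hat q-1}},\qquad \lambda=\begin{cases}1+(q_{\min}-1)^{-2}, & q_{\min}>1,\\ A/q_{\min}^2, & q_{\min}\le1.\end{cases}$$

## 3 A Single Decision with Maximum Tsallis Entropy

We begin with one decision between two options that pay nothing but entropy.

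A *corridor* $(k,L)$ is a chain of $L$ states, each with $k$ actions that all lead to the next state. For a non-integer $L$, the transition into the corridor selects one of the two nearest integer lengths, with mean $L$. The optimal policy is uniform in a corridor and collects the entropy $Lf_k(q)$, where $f_k(q)=\int_{1/k}^1y^{q-2}dy$.

The index sets the exchange rate between wide and narrow corridors:

$$z(q)\triangleq\frac{f_3(q)}{f_2(q)}=1+\frac{\int_{1/3}^{1/2}y^{q-2}dy}{\int_{1/2}^{1}y^{q-2}dy}.$$

The logarithmic derivative of the last fraction is a mean of $\log y$ over $[1/3,1/2]$ minus a mean over $[1/2,1]$. Thus $z'(q)<0$. Since $z(0)=2$, we have $1<z(q)<2$ for all $q>0$.

**Lemma 1.** *If a state has two actions whose values differ by $yf_2(q)$, where $y>0$, then $\pi_q$ takes the worse action with probability at most $1/y$.*

*Proof.* Compared with the greedy choice, probability $x$ on the worse action loses $xyf_2(q)$ in value and gains at most $f_2(q)$ in entropy. ∎

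### 3.1 Delayed Decisions

A *gate* of length $T$ has states $T,T-1,\dots,1$ and is entered at $T$. Let $m=\lfloor(A-1)/2\rfloor$. Each state has $m$ actions leading to a left exit and $m$ actions leading to a right exit. Each state $j\ge2$ also has one action that waits and moves to $j-1$. All rewards are zero.

**Lemma 2.** *Let $q_{\min}>1$, $\kappa=\min(q_{\min}-1,1)$, and $q\in\mathcal Q$. Suppose that the values of the two exits of a gate differ by $g$. For every real $R>0$, the following hold under $\pi_q$.*

*(a) The agent reaches a state $j<R$ with probability at most $C(R/T)^\kappa$.*

*(b) If $g\ge C(AR)^{1-q}$, then the worse exit has probability zero in every state $j\ge R$.*

The proof is in Appendix A. An immediate decision between two actions reacts to value differences of constant order, whereas a gate reacts to differences of order $(AT)^{1-q}$.

## 4 Separation of Entropic Indices in MDPs

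In this section, we combine such decisions into tasks that single out one index. We then show that these tasks are as selective as possible.

**Theorem 1 (Every Index Is Irreplaceable).** *Let $q_0\in\mathcal Q$, $0<\delta\le q_{\min}/2$, and $H\ge C/\delta$. There is a deterministic task with $\mathbf r=0$, at most three actions per state, and at most $H$ steps per episode, such that $\mathbb P_{q_0}(G)\ge7/8$ and*

$$\mathbb P_q(G)\le e^{-c\delta H}\qquad\text{for every }q>0\text{ with }|q-q_0|\ge\delta.$$

*The same upper bound holds for the uniformly random policy.*

Since $\mathcal Q$ is arbitrary, no positive index can be replaced by the SG entropy, or by any other index, together with a tuned coefficient. Prior knowledge of the transitions is not essential here. A uniformly random episode tries each state-action pair of this MDP (without the counters) with probability at least $1/6$. Hence $O(\log H)$ warm-up episodes reveal the whole model with high probability.

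For indices above one, gates give a much narrower window.

**Theorem 2 (Sharp Separation).** *Let $q_{\min}>1$, $q_0\in\mathcal Q$, and $H\ge C$. There is a task with $\mathbf r=0$, at most $A$ actions per state, and at most $H$ steps per episode, such that $\mathbb P_{q_0}(G)\ge5/8$. Every $q>0$ with $|q-q_0|\ge C\rho(q_0)$ satisfies $\mathbb P_q(G)\le e^{-cH}$. If such a $q$ lies in $\mathcal Q$, then $\mathbb P_q(G)=0$.*

Both theorems are proved in Appendix B. For example, at $q_0=2$, an error of order $1/(AH^2)$ can turn a task that is solved in two episodes on average into one that is never solved.

### 4.1 Stability Bounds

Let $\Gamma_q(\pi)\triangleq J_q(\pi_q)-J_q(\pi)$. The next theorem says that $\pi_q$ cannot avoid an event that is likely under a nearly optimal policy.

**Theorem 3.** *In every MDP with horizon $H$, for every $q\in\mathcal Q$, stationary policy $\pi$, and set $G$,*

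$$\mathbb P_q(G)\ \ge\ e^{-2}\Big(\mathbb P^\pi(G)-C\big[(AH)^{\hat q-1}\,\Gamma_q(\pi)\big]^{1/\hat q}\Big). \tag{3}$$

*If $q\le1$, then also $q\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P_q)\le\Gamma_q(\pi)$.*

For $q=1$, the last statement is a known identity [15]. To compare two indices, define

$$\Lambda(q)\triangleq\mathbb E^{\pi_q}\sum_t(\partial_qS_q)(\pi_q(\cdot|s_t)),$$

where the derivative is taken with the distribution held fixed. One policy evaluation computes $\Lambda(q)$.

**Lemma 3.** *On $\mathcal Q$, the function $\Lambda$ is continuous and nondecreasing, with values in $[-\lambda H,0]$. For $q,q_0\in\mathcal Q$,*

$$\Gamma_q(\pi_{q_0})\le(q-q_0)\big(\Lambda(q)-\Lambda(q_0)\big). \tag{4}$$

**Corollary 1.** *Consider any task with horizon $H\ge\log A$. Let $q,q_0\in\mathcal Q$ and $\mathbb P_{q_0}(G)\ge1/2$.*

*(a) If $|q-q_0|\le c\rho(q_0)/\lambda$, then $\mathbb P_q(G)\ge1/30$.*

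*(b) If $q\le1$, then $\mathbb P_q(G)\ge\frac14\exp(-2\lambda H|q-q_0|/q)$.*

The proofs are in Appendix C. Part (a) shows that the window in Theorem 2 is optimal up to a constant factor. Part (b) shows the same for the exponent $\delta H$ in Theorem 1 when $q\le1$.

## 5 Learning the Entropic Index

We now let the agent change its index after each episode. Fix $H\ge2$ and $p\in(0,1/2]$. Consider all tasks with horizon $H$ and at most $A$ actions per state for which

$$\max_{q\in\mathcal Q}\mathbb P_q(G)\ge p.$$

An agent that is told the right index needs, on average, at most $1/p$ episodes and at most $n\triangleq H/p$ steps.

A *fixed schedule* is a possibly random sequence of positive indices that depends only on $A,H,p$ and $\mathcal Q$. Grid search, sampling from a fixed ensemble, and predetermined annealing are examples. An *adaptive schedule* may also depend on $\mathcal M$ and on earlier episodes. Let $K_{\rm fix}$ and $K_{\rm ad}$ be the optimal worst-case expected numbers of episodes up to the first success for the two classes. Define

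$$I_n\triangleq n\int_{\mathcal Q}(An)^{\hat q-1}dq\ \asymp\ \begin{cases}n, & q_{\max}\le1,\\[2pt] n(An)^{q_{\max}-1}/\log(An), & q_{\max}>1.\end{cases}$$

**Theorem 4 (Cost of Learning the Index).** *If $n\ge C\log A$, then*

$$c\,\frac{I_n}{p}\le K_{\rm fix}\le C\,\frac{\lambda I_n}{p},\qquad\quad c\,\frac{\sqrt{I_n}}{p}\le K_{\rm ad}\le C\,\frac{\sqrt{\lambda I_n}}{p}.$$

*The lower bound on $K_{\rm ad}$ holds for every algorithm that does not know $G$, even if it runs arbitrary policies.*

The bounds match up to constants whenever $q_{\min}>1$ or $A$ is bounded. For bounded $A$, they give the following slowdowns relative to $1/p$.

| Largest candidate index | Fixed schedule | Adaptive schedule |
|---|---|---|
| $q_{\max}\le1$ | $n$ | $\sqrt n$ |
| $q_{\max}=3/2$ | $n^{3/2}/\log n$ | $n^{3/4}/\sqrt{\log n}$ |
| $q_{\max}=2$ | $n^2/\log n$ | $n/\sqrt{\log n}$ |

The next two subsections describe the ingredients, and Appendix E completes the proof.

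### 5.1 Optimal Schedules

Define two continuous nondecreasing functions from $\mathcal Q$ to $[0,1]$:

$$U(q)=\frac{n}{I_n}\int_{q_{\min}}^q(An)^{\hat x-1}dx,\qquad W(q)=1+\frac{\Lambda(q)}{\lambda H}.$$

Let $\varepsilon=c_*/(\lambda I_n)$ for a small constant $c_*$. Each schedule cycles through a grid that starts at $q_{\min}$. The fixed grid has spacing $\varepsilon$ in the coordinate $U$. The adaptive grid has spacing $\sqrt\varepsilon$ in the coordinate $U+W$, so it is dense only where $U$ or $\Lambda$ changes quickly. Constructing it requires dynamic programming but no episodes.

### 5.2 Hard Families of Tasks

Call a task *solvable* if $\mathbb P_q(G)>1/2$ for some $q\in\mathcal Q$.

**Theorem 5.** *Let $H\ge C\log A$. The following families exist, with $\mathbf r=0$, at most $A$ actions per state, and at most $H$ steps per episode.*

*(a) At least $cI_H$ solvable tasks $(\mathcal M_i,G_i)$ such that $\sum_i\mathbb P_q(G_i)\le C$ for every $q>0$, where the $i$-th term is computed in $\mathcal M_i$.*

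*(b) At least $c\sqrt{I_H}$ solvable tasks $(\mathcal M,G_i)$ on a single MDP, with pairwise disjoint sets $G_i$.*

*Proof Sketch.* Part (a) places the windows of Section 4 side by side. For part (b), the agent passes through a binary tree of gates, and the leaf it reaches is read as a report of $z(q)$. Corridors behind the leaf pay a quadratic score in entropy, so a truthful report is best. Gates near the leaves must resolve small differences and are long. Their lengths decrease geometrically toward the root. The full proof is in Appendix D. ∎

Part (b) shows that the Tsallis family can contain about $\sqrt{I_H}$ mutually exclusive behaviors on one MDP. The adaptive grid shows that it never contains more than about $\sqrt{\lambda I_H}$.

## 6 Conclusion

We have shown that the best entropic index can depend on the task in a strong sense: each index can be exponentially better than all indices outside a small window. We have found the width of this window and the cost of searching for it. Above one, the index itself becomes the exponent of that cost.

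These are worst-case results for an exact critic, and they make no prediction about a particular benchmark. Our hard tasks are episodic, and for small $p$ they use rare long episodes. The upper bounds cover discounted MDPs, but we have not proved matching lower bounds when the horizon comes from discounting alone. The exact dependence on $A$ also remains open when $q_{\min}\le1$.

## A Delayed Decisions

*Proof of Lemma 2.* Let $\beta=\min(q,2)$, $\mu=m^{1-q}$, and $\nu(x)=x+\mu x^{\beta-1}$. Note that

$$\nu(\theta x)\le\theta^{\beta-1}\nu(x)\qquad(0<\theta\le1). \tag{5}$$

By strict concavity, the optimal policy divides the probability of an exit evenly among its $m$ actions. Let the exits have probabilities $x_1$ and $x_2$ in some state, and put $x=x_1+x_2$. The entropy of that state equals $\frac{q}{q-1}x-\omega$, where

$$\omega=\frac{(1-x)^q-1+qx+\mu(x_1^q+x_2^q)}{q-1}.$$

By Taylor's formula,

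$$(1-x)^q-1+qx=q(q-1)x^2\int_0^1(1-\sigma)(1-\sigma x)^{q-2}d\sigma\asymp x^2.$$

Also $x_1^q+x_2^q\asymp x^q$ and $\mu\le1$. Hence $\omega\asymp x^2+\mu x^\beta=x\nu(x)$.

The agent leaves the gate exactly once, so the expected sum of $x$ over the visited states is one under every policy. Therefore $\pi_q$ minimizes an expected cost, which consists of $\omega$ in each visited state and of $g$ if the worse exit is taken. Let $u_j$ be the optimal cost from state $j$. We claim that

$$u_j\asymp\nu(1/j). \tag{6}$$

For the upper bound, take the better exit with probability $2/(i+1)$ in state $i$, and wait otherwise. State $i$ is then reached from $j$ with probability $\frac{i(i+1)}{j(j+1)}$. Thus

$$u_j\le Cj^{-2}\sum_{i\le j}(1+\mu i^{2-\beta})\le C\nu(1/j).$$

For the lower bound, let $w_i\le1$ be the probability of reaching state $i$, and let $x^{(i)}$ be the probability of leaving once there. Since $\sum_{i\le j}w_ix^{(i)}=1$, convexity gives

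$$\sum_iw_i(x^{(i)})^\beta\ge\sum_i(w_ix^{(i)})^\beta\ge j^{1-\beta}.$$

The same holds with $2$ in place of $\beta$, and (6) follows.

Costs are nonnegative, so state $j$ is reached from $T$ with probability at most $u_T/u_j$. By (5) and (6), this is at most $C(j/T)^{\beta-1}$. Since $\beta-1\ge\kappa$, this proves (a).

For (b), consider the optimal decision in a state $j\ge2$. It costs no more than waiting, so $\omega\le xu_{j-1}$. If $x>0$, this gives $\nu(x)\le C\nu(1/j)$, and (5) yields $x\le C/j$. The last bound also holds for $j=1$.

Let exit 2 be the worse one, and suppose that $x_2>0$. Moving probability from exit 2 to exit 1 cannot reduce the cost. Therefore

$$g\le\frac{q\mu}{q-1}\big(x_1^{q-1}-x_2^{q-1}\big)<C(Aj)^{1-q},$$

where we used $m\ge A/4$. For $j\ge R$, this contradicts the assumption in (b). ∎

## B Separation of Entropic Indices

We place modules in series, so that all branches of one module meet at the start of the next. The value of that meeting state is common to all branches and does not affect any choice. The outcomes of different modules are therefore independent under $\pi_q$.

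Given $z_0\in(1,2)$ and an integer $L\ge18$, define two *tests*. Each is a state with two actions, leading to two corridors.

- A test of the first type offers $(3,L)$ and $(2,\lfloor Lz_0\rfloor-8)$. It is passed by taking the wide corridor.
- A test of the second type offers $(3,L)$ and $(2,\lceil Lz_0\rceil+8)$. It is passed by taking the narrow corridor.

A test lasts at most $3L$ steps. The task $\mathrm{Lock}(z_0,L,k)$ consists of $k$ tests of each type. It succeeds if at least $3k/4$ tests of each type are passed.

**Lemma 4.** *Let $q>0$ and $y=L|z(q)-z_0|$. If $y=0$, each test is passed with probability at least $7/8$. If $y\ge18$, the tests of one type are passed with probability at most $2/y$. This is the first type when $z(q)<z_0$.*

*Proof.* The wide corridor has value $Lz(q)f_2(q)$. If $y=0$, passing is better than failing by at least $8f_2(q)$ in both types. Now let $y\ge18$. If $z(q)<z_0$, passing the first type is worse than failing by at least $(y-9)f_2(q)\ge yf_2(q)/2$. If $z(q)>z_0$, the same holds for the second type. Apply Lemma 1. ∎

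*Proof of Theorem 1.* Let $c_1>0$ be the minimum of $|z'|$ on $[q_{\min}/2,2q_{\max}]$. Since $z$ is monotone, $|q-q_0|\ge\delta$ implies $|z(q)-z(q_0)|\ge c_1\delta$. In particular, $c_1\delta<1$.

Use $\mathrm{Lock}(z(q_0),L,k)$ with $L=\lceil18/(c_1\delta)\rceil$ and $k=\lfloor H/(6L)\rfloor\asymp\delta H$. By Lemma 4 and Hoeffding's inequality, $\mathbb P_{q_0}(G)\ge1-2e^{-k/32}$. This is at least $7/8$ when $\delta H$ is large enough.

Under any index with $|q-q_0|\ge\delta$, and under the uniform policy, the tests of one type are passed with probability at most $1/2$. The success probability is then at most $e^{-k/8}$. ∎

*Proof of Theorem 2.* Put $\delta_0=(q_{\min}-1)/2$ and $\mathcal Q'=[q_{\min}-\delta_0,\,q_{\max}+\delta_0]$. We apply Lemma 2 on $\mathcal Q'$. Let $T=\lfloor H/12\rfloor$ and $R=\theta T$, where the constant $\theta$ makes the bound in Lemma 2(a) at most $1/8$.

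For a threshold $b\in\mathcal Q'$, consider a gate of length $T$ whose exits lead to the corridors $(3,T)$ and $(2,Tz(b))$. This module lasts at most $3T$ steps. Its better exit depends only on the sign of $q-b$. For $q\in\mathcal Q'$, the two values differ by

$$Tf_2(q)\,|z(q)-z(b)|\ge cH|q-b|.$$

Moreover, $(AR)^{1-q}\le CH\rho(q)$. Hence there is a constant $C_1$ such that Lemma 2(b) applies whenever

$$|q-b|\ge C_1\rho(q). \tag{7}$$

Let $\delta=2eC_1\rho(q_0)$, which is less than $\delta_0$ for large $H$. Use two such modules, with thresholds $q_0\pm\delta/2$. A module is passed if the agent leaves the gate from a state $j\ge R$ through the exit that is better under $q_0$. After the two modules, place the task of Theorem 1 with parameters $q_0$, $\delta_0$ and $H/2$. Let $G$ require success in all three parts.

For $q=q_0$, condition (7) holds in both gates. Each part then fails with probability at most $1/8$, so $\mathbb P_{q_0}(G)\ge5/8$.

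Now let $q\in\mathcal Q'$ with $y=|q-q_0|\ge\delta$. One threshold lies between $q$ and $q_0$, at distance at least $y/2$ from $q$. We check (7) for this threshold.

- If $y\le1/\log(AH)$, then $\rho(q)\le e\rho(q_0)$, so $y/2\ge\delta/2\ge C_1\rho(q)$.
- If $y>1/\log(AH)$, then (7) holds for large $H$, because $\rho(q)\le H^{-1}(AH)^{-\delta_0}$.

The exit required for passing is the worse one under $q$. Thus $\mathbb P_q(G)=0$ by Lemma 2(b).

Finally, every $q\notin\mathcal Q'$ has $|q-q_0|\ge\delta_0$, and the third part gives $\mathbb P_q(G)\le e^{-cH}$. ∎

## C Stability Bounds

*Proof of Theorem 3.* Summing (2) along an episode of $\pi$ gives

$$\Gamma_q(\pi)=\mathbb E^\pi\sum_t\Big[V_q(s_t)-\sum_a\pi(a|s_t)Q_q(s_t,a)-S_q(\pi(\cdot|s_t))\Big].$$

Expand the objective in (2) around its maximizer $\pi_q(\cdot|s_t)$. Its gradient there is finite, since $\pi_q$ has full support when $q\le1$. The first-order term is nonpositive by optimality, and the second derivative in each coordinate is $-qx^{q-2}$. Therefore

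$$\Gamma_q(\pi)\ge\mathbb E^\pi\sum_t\sum_aD_q\big(\pi(a|s_t),\pi_q(a|s_t)\big), \tag{8}$$

where $D_q(x,x)=0$ and otherwise

$$D_q(x,y)=q(x-y)^2\int_0^1(1-\sigma)\big(y+\sigma(x-y)\big)^{q-2}d\sigma.$$

If $q\le1$, then $D_q\ge qD_1$. The sum of $D_1$ over actions is the KL divergence, so the chain rule proves the second claim.

For the first claim, let $M=\max(x,y)>0$ and $h=(\sqrt x-\sqrt y)^2$. On one half of the integration interval, the argument of the power lies in $[M/2,M]$. Also $h\le M\le1$ and $h\le(x-y)^2/M$. Hence

$$D_q(x,y)\ge cM^{q-2}(x-y)^2\ge cM^{q-1}h\ge ch^{\hat q}.$$

Put $h_t=\sum_a\big(\sqrt{\pi(a|s_t)}-\sqrt{\pi_q(a|s_t)}\big)^2$ and $\bar h=\mathbb E^\pi\sum_th_t$. The expected number of pairs $(t,a)$ in (8) is at most $AH$. Hölder's inequality gives

$$\bar h\le C\big[(AH)^{\hat q-1}\Gamma_q(\pi)\big]^{1/\hat q}. \tag{9}$$

Under $\mathbb P^\pi$, define $\xi_t=\sqrt{\pi_q(a_t|s_t)/\pi(a_t|s_t)}-1$. Given the history up to $s_t$, it has mean $-h_t/2$ and second moment at most $h_t$. The martingale sum $\sum_t(\xi_t+h_t/2)$ therefore has variance at most $\bar h$. By the inequalities of Markov and Chebyshev, the events

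$$\sum_t\xi_t^2>\tfrac14,\qquad\sum_th_t>\tfrac12,\qquad\sum_t(\xi_t+h_t/2)<-\tfrac12$$

have probabilities at most $4\bar h$, $2\bar h$ and $4\bar h$.

Outside these events, every $|\xi_t|$ is at most $1/2$, so

$$\sum_t\log(1+\xi_t)\ge\sum_t(\xi_t-\xi_t^2)\ge-1.$$

The likelihood ratio of such an episode under $\mathbb P_q$ and $\mathbb P^\pi$ is $\prod_t(1+\xi_t)^2\ge e^{-2}$. Thus $\mathbb P_q(G)\ge e^{-2}(\mathbb P^\pi(G)-10\bar h)$, and (9) completes the proof. ∎

*Proof of Lemma 3.* By (1), $S_q(x)$ is convex in $q$, and

$$-\partial_qS_q(x)=\sum_{a:\,x_a>0}x_a\int_{x_a}^1y^{q-2}|\log y|\,dy\ \ge0.$$

Using $x_a\le y$ bounds this by $A/q^2$. For $q>1$, extending each integral to $[0,1]$ bounds it by $(q-1)^{-2}$. Hence $\Lambda(q)\in[-\lambda H,0]$. Continuity of $\Lambda$ follows from that of $\pi_q$.

Convexity in the index and optimality of $\pi_{q_0}$ give

$$J_q(\pi_{q_0})\ge J_{q_0}(\pi_{q_0})+(q-q_0)\Lambda(q_0),$$

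$$J_{q_0}(\pi_{q_0})\ge J_{q_0}(\pi_q)\ge J_q(\pi_q)+(q_0-q)\Lambda(q).$$

Together these prove (4). Since the left side of (4) is nonnegative, $\Lambda$ is nondecreasing. ∎

*Proof of Corollary 1.* Lemma 3 gives $\Gamma_q(\pi_{q_0})\le\lambda H|q-q_0|$.

In (a), take $c\le1$, so that $|q-q_0|\le1/H$. Then $\rho(q_0)\le(AH)^{1/H}\rho(q)\le e^2\rho(q)$. The bracket in (3) is at most $\lambda|q-q_0|/\rho(q)\le e^2c$. For small $c$, we obtain $\mathbb P_q(G)\ge e^{-2}/4>1/30$.

For (b), data processing gives $\mathrm{KL}(\mathbb P_{q_0}\|\mathbb P_q)\ge\frac12\log(1/\mathbb P_q(G))-\log2$. Combine this with the second claim of Theorem 3. ∎

## D Hard Families of Tasks

### D.1 Proof of Theorem 5 for $q_{\max}\le1$

In this case $I_H\asymp H$.

For (a), let $L=\lfloor H/12\rfloor$. Choose $N\asymp H$ points $z_i\in z(\mathcal Q)$ with spacing $1/L$, and use the tasks $\mathrm{Lock}(z_i,L,2)$. Each requires all four of its tests to be passed, and it is solvable because $(7/8)^4>1/2$. For any $q>0$, put $y_i=L|z(q)-z_i|$. Lemma 4 gives $\mathbb P_q(G_i)\le4/y_i^2$ whenever $y_i\ge18$. Each interval $[j,j+1)$ contains at most two of the $y_i$, so $\sum_i\mathbb P_q(G_i)\le C$.

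For (b), take a test of the first type with $z_0=z(q_{\min})$ and a constant $L\ge18/(z(q_{\min})-z(q_{\max}))$. Its passing probability is continuous in $q$. It is at least $7/8$ at $q_{\min}$ and at most $1/9$ at $q_{\max}$.

Place $k=\lfloor H/(3L)\rfloor$ copies in series. Choose $N\asymp\sqrt k$ indices in $\mathcal Q$ whose passing probabilities have spacing $3/\sqrt k$. Let $G_i$ be the event that the number of passes is within $\sqrt k$ of its mean under the $i$-th index. These events are disjoint. By Chebyshev's inequality, each has probability at least $3/4$ under its own index. ∎

### D.2 Proof of Theorem 5 for $q_{\max}>1$

Let $\mathcal Q_0=[q_{\max}-1/\log(AH),\,q_{\max}]$. For large $H$, this interval lies in $\mathcal Q$ and in $[(1+q_{\max})/2,\,q_{\max}]$. We apply Lemma 2 and Theorem 2 on the latter range. On $\mathcal Q_0$, we have $\rho(q)\asymp\rho(q_{\max})$. Moreover,

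$$I_H\asymp\frac{1}{\rho(q_{\max})\log(AH)}. \tag{10}$$

For (a), equation (10) lets us choose $N\asymp I_H$ indices in $\mathcal Q_0$ whose windows in Theorem 2 are disjoint. The corresponding tasks satisfy $\sum_i\mathbb P_q(G_i)\le1+Ne^{-cH}$ for every $q>0$. This is at most $2$ when $H\ge C\log A$.

We prove (b) in four steps.

**Construction.** Write $z(\mathcal Q_0)=[z_*,z_*+w]$, where $w\asymp1/\log(AH)$. Then $\zeta(q)=(z(q)-z_*)/w$ maps $\mathcal Q_0$ onto $[0,1]$.

Let $N$ be a power of two with $N^2\le I_H$, to be fixed below. Take a complete binary tree whose leaves are labeled, from left to right, by $v=(i-\frac12)/N$ for $i=1,\dots,N$. Each internal node at height $\ell\ge1$ is a gate whose exits lead to its two children. Its length is

$$T_\ell=\lceil c_0H2^{-\eta\ell}\rceil,\qquad\text{where }\ \eta=\frac1{4q_{\max}},\quad c_0=\frac{2^\eta-1}{4}.$$

The gates on a path take at most $H/4+\log_2N$ steps. This is at most $H/2$ when $H\ge C\log A$.

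Let $L=\lfloor H/8\rfloor$. Leaf $v$ is followed by the corridors $(3,Lv)$ and $\big(2,\,L(3-z_*v-wv^2/2)\big)$, after which the episode ends. Both lengths are positive because $z_*+w<2$. Together they take at most $4L\le H/2$ steps. For $q\in\mathcal Q_0$, the value of leaf $v$ is

$$\Phi(v)=Lf_2(q)\big[3+w\zeta(q)v-wv^2/2\big].$$

**Value differences.** Consider a gate, and let $b$ be the midpoint of the labels below it. The reflection $v\mapsto2b-v$ identifies its two subtrees, apart from the values of their leaves. We have

$$\Phi(v)-\Phi(2b-v)=2Lf_2(q)\,w\,(\zeta(q)-b)(v-b),$$

and $|v-b|\ge1/(2N)$. The optimal value of a subtree is monotone in its leaf values, and adding a constant to all of them adds that constant to it. Hence the exit on the side of $\zeta(q)$ is better by at least

$$Lf_2(q)\,w\,|\zeta(q)-b|/N. \tag{11}$$

**Good leaves.** Call a leaf $v$ *good* if, for every $\ell$, the midpoint $b$ of its ancestor at height $\ell$ satisfies $N|v-b|\ge2^{\ell/2}/20$. The numbers $N(v-b)$ lie in $\mathbb Z+\frac12$, and at most $4y$ such numbers have absolute value below $y$. The condition at height $\ell$ therefore excludes at most a fraction $2^{-\ell/2}/5$ of the leaves. These fractions sum to less than $1/2$, so at least $N/2$ leaves are good.

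**Reaching a good leaf.** Let $v$ be good, and choose $q\in\mathcal Q_0$ with $\zeta(q)=v$. In the ancestor at height $\ell$, apply Lemma 2 with $R_\ell=\theta c_0H2^{-2\eta\ell}$. Choose the constant $\theta$ so that the bounds from Lemma 2(a) satisfy

$$\sum_{\ell\ge1}C(\theta2^{-\eta\ell})^\kappa\le\tfrac14.$$

Since $2\eta(q-1)\le1/2$, the difference required by Lemma 2(b) is at most $CH\rho(q_{\max})2^{\ell/2}$. By (11), the exit toward $v$ is better by at least $cHw2^{\ell/2}/N^2$. Thus Lemma 2(b) applies at every height provided that $N^2\le cw/\rho(q_{\max})$. By (10), we can choose $N\asymp\sqrt{I_H}$ with this property.

The agent can then leave the path to $v$ only by reaching a state $j<R_\ell$ in one of these gates. It therefore reaches $v$ with probability at least $3/4$. The events of reaching the different good leaves are disjoint, which proves (b). ∎

## E Cost of Learning the Index

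*Proof of Theorem 4.* We first prove the upper bounds. Let $q_0\in\mathcal Q$ satisfy $\mathbb P_{q_0}(G)\ge p$, and let $q$ be the largest grid point with $q\le q_0$. Put $\Delta U=U(q_0)-U(q)$ and $\Delta W=W(q_0)-W(q)$. Both lie in $[0,1]$. The fixed grid gives $\Delta U\le\varepsilon$, and the adaptive grid gives $\Delta U+\Delta W\le\sqrt\varepsilon$. In either case, $\Delta U\,\Delta W\le\varepsilon$.

The integrand defining $U$ is nondecreasing, so $n(An)^{\hat q-1}(q_0-q)\le I_n\Delta U$. Lemma 3 gives $\Gamma_q(\pi_{q_0})\le(q_0-q)\lambda H\Delta W$. Since $H=pn$,

$$(AH)^{\hat q-1}\Gamma_q(\pi_{q_0})\le p^{\hat q}\lambda I_n\,\Delta U\,\Delta W\le c_*p^{\hat q}.$$

For small $c_*$, Theorem 3 yields $\mathbb P_q(G)\ge p/(2e^2)>p/15$. The expected number of cycles through the grid is therefore at most $15/p$. The two grids have at most $1+1/\varepsilon$ and $1+2/\sqrt\varepsilon$ points, which proves the upper bounds.

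For the lower bounds, take the families of Theorem 5 with $n/4$ in place of $H$, and note that $I_{n/4}\asymp I_n$. Modify each MDP so that an episode starts in the original initial state with probability $2p$. Otherwise, it ends after one step without success. The policies $\pi_q$ are unchanged. The horizon is at most $2p\cdot n/4+1\le H$, and some index in $\mathcal Q$ succeeds with probability at least $p$. Let $N$ be the size of the family.

Consider a fixed schedule and family (a). By a union bound, the probabilities of succeeding within $K$ episodes, summed over all tasks, are at most $2pCK$.

Consider next an arbitrary algorithm and family (b). Run it while reporting failure after every episode. Its true run on task $i$ agrees with this run up to the first episode that lies in $G_i$. Each episode lies in at most one $G_i$, and does so with probability at most $2p$. The same sum of probabilities is thus at most $2pK$.

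In both cases, take $K=\lfloor N/(4pC)\rfloor$, with $C\ge1$. Some task remains unsolved after $K$ episodes with probability at least $1/2$. Its expected number of episodes is at least $N/(8pC)$. Substituting $N\ge cI_n$ for family (a) and $N\ge c\sqrt{I_n}$ for family (b) completes the proof. ∎
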